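\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\acosh}{acosh}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\clamp}{clamp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\de}{\mathrm{\,d}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathrm{N}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}

\title{\textbf{The exact region between Chatterjee's and Blest's rank correlations: a short proof via uniform noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rockel determined which pairs of values Chatterjee's rank correlation~$\xi$ and Blest's rank correlation~$\nu$ can take on a bivariate copula.
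We give a short and elementary proof of his theorem, including the closed form of the boundary and the uniqueness of the extremal copulas.
The main observation is that these copulas come from a regression model with additive uniform noise.
In this model, both coefficients are expectations of simple functions of one random variable, whose law does not depend on the parameter.
The boundary formulas and their monotonicity follow from this representation, and one pointwise inequality yields optimality, uniqueness, convexity and the maximum of $\nu-\xi$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Different rank correlations respond to different features of a joint distribution, but the value of one usually restricts the value of another.
These restrictions are recorded by the \emph{exact region}
\[
\RR_{\delta_1,\delta_2}:=\{(\delta_1(C),\delta_2(C)):C\in\CC\}
\]
of two coefficients $\delta_1,\delta_2$ on the class $\CC$ of bivariate copulas.
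A prominent example is the region of Kendall's tau and Spearman's rho, found in \cite{schreyer2017}.

\emph{Chatterjee's rank correlation} \cite{chatterjee2021,dette2013} measures how close the second variable is to being a function of the first.
For a copula $C$, it equals
\begin{equation}\label{eq:xi}
\xi(C):=6\int_0^1\!\!\int_0^1\bigl(\partial_1C(t,v)\bigr)^2\de t\de v-2 .
\end{equation}
Ansari and Rockel \cite{ansari2025} obtained its exact region with Spearman's rho.
Its relation to Spearman's footrule and to Blomqvist's beta is the subject of \cite{rockel2025footrule} and \cite{orenday2026}, respectively.

\emph{Blest's rank correlation} \cite{blest2000,genest2003} measures monotone association, with extra weight on the leading ranks of the first variable:
\begin{equation}\label{eq:nu}
\nu(C):=24\int_0^1\!\!\int_0^1(1-u)\,C(u,v)\de u\de v-2 .
\end{equation}
It takes the values $-1$, $0$ and $1$ at the copulas $W(u,v):=\max\{u+v-1,0\}$, $\Pi(u,v):=uv$ and $M(u,v):=\min\{u,v\}$.
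Several exact regions for $\nu$ and its symmetrized version can be found in \cite{rockel2026weighting,rockel2026symmetrized}.

This paper gives a short proof of the following result, which is \cite[Thm.~1.1]{rockel2026}.

\begin{theorem}[Exact $(\xi,\nu)$-region, Rockel]\label{thm:region}
For $0<b<\infty$, put $\gamma:=\sqrt{\max\{1-1/b,\,0\}}$, $L:=\acosh\sqrt{\max\{b,1\}}$ and
\begin{align}
\Xi(b)&:=\frac1{210}\Bigl(112b^2-48b^3+\gamma\bigl(183-38b-88b^2+48b^3\bigr)-\frac{105L}{b}\Bigr),\label{eq:Xi}\\
\NN(b)&:=\frac1{420}\Bigl(448b-144b^2+\gamma\Bigl(\frac{87}{b}+250-376b+144b^2\Bigr)-\frac{105L}{b^2}\Bigr).\label{eq:N}
\end{align}
In particular, $\Xi(b)=8b^2(7-3b)/105$ and $\NN(b)=4b(28-9b)/105$ for $b\le1$.
Set $\Xi(0)=\NN(0)=0$ and $\Xi(\infty)=\NN(\infty)=1$. Then
\begin{equation}\label{eq:region}
\RR_{\xi,\nu}=\bigl\{(\Xi(b),y):\ b\in[0,\infty],\ |y|\le\NN(b)\bigr\},
\end{equation}
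and this set is closed and convex.
Its boundary consists of the two curves $b\mapsto(\Xi(b),\pm\NN(b))$ and the segment $\{1\}\times[-1,1]$.
For $0<b<\infty$, the point $(\Xi(b),\pm\NN(b))$ is attained by the copula $C_{\pm b}$ from \eqref{eq:family} and \eqref{eq:reflection}, and by no other copula.
The maximum of $\nu-\xi$ over $\CC$ is $44/105$, and $C_1$ is its only maximizer.
\end{theorem}

The longest part of the proof in \cite{rockel2026} is the evaluation of $\xi(C_b)$ and $\nu(C_b)$.
The copula $C_b$ involves an implicitly defined function $q$, which leads to four clamping regimes, a substitution for each of them, and twelve separate integrals.
The resulting formulas are then differentiated to obtain monotonicity and convexity, while optimality rests on Karush--Kuhn--Tucker and second-order conditions in Banach spaces.

Our simplification is to read $C_b$ as the copula of $(U,\,Z-b(1-U)^2)$, where $U$ and $Z$ are independent and uniform.
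Then $-bq$ is a quantile function, so it can be replaced under any integral by a random variable with the corresponding law.
The function $q$ is never computed, and the four regimes do not arise.
What remains is the pair of formulas in Lemma~\ref{lem:pair}, which hold for all $b>0$ and are visibly increasing in $b$.
To our knowledge, these formulas are new.

The other ingredients have precedents.
The family $(C_b)$ and the use of the reflection are due to \cite{rockel2026}, and we fill the region by mixing with shuffles as in \cite{ansari2025,rockel2026}.
Expressing $\xi$ through copies of the underlying variables is a familiar device, see \cite[Prop.~2.5]{ansarifuchs} and the Gaussian computation in \cite[Prop.~2.8]{siburg2026}.
For optimality we use the standard variational inequality for a projection onto a convex set.
Related regions have been treated threshold by threshold in \cite[Sec.~5]{rockel2026symmetrized} and by pointwise minimization in \cite[Thm.~2.6]{siburg2026}.
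No result of these papers is assumed below.

Section~\ref{sec:family} introduces the noise model and states the formulas for $\xi(C_b)$ and $\nu(C_b)$.
Section~\ref{sec:bound} states the inequality that makes $C_b$ extremal.
Section~\ref{sec:proofs} contains the proofs.

\section{\texorpdfstring{A uniform noise model for the boundary of the $(\xi,\nu)$-region}{A uniform noise model for the boundary of the (xi,nu)-region}}
\label{sec:family}

Write $a(t):=(1-t)^2$ and $\clamp(x):=\min\{\max\{x,0\},1\}$.
Uniform random variables are uniform on $[0,1]$, and $\iint$ denotes integration over $(t,v)\in[0,1]^2$.

A copula $C$ is non-decreasing and $1$-Lipschitz in each argument.
Hence $\partial_1C$ has a Borel version $h$ with
\begin{equation}\label{eq:h}
0\le h\le1,\qquad C(u,v)=\int_0^uh(t,v)\de t,\qquad \int_0^1h(t,v)\de t=v .
\end{equation}
Fubini's theorem turns \eqref{eq:nu} into $\nu(C)=12\iint a(t)\,h-2$.
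Since $\iint h=\frac12$ and $\int_0^1a(t)\de t=\frac13$, we obtain
\begin{equation}\label{eq:forms}
\xi(C)=1-6\iint h(1-h),\qquad \nu(C)=12\iint a(t)\bigl(h-\tfrac12\bigr).
\end{equation}
Together with $\xi(C)=6\iint(h-v)^2$, which also follows from \eqref{eq:h}, this shows $0\le\xi\le1$.

For $b>0$, the family of \cite{rockel2026} is given by
\begin{equation}\label{eq:family}
h_b(t,v):=\clamp\bigl(b\,(a(t)-q(v))\bigr),\qquad C_b(u,v):=\int_0^uh_b(t,v)\de t,
\end{equation}
where $q(v)\in[-1/b,1]$ is chosen so that $\int_0^1h_b(t,v)\de t=v$.
The first lemma shows that this defines a copula and identifies it.
From now on, $U$, $U'$ and $Z$ are independent uniform random variables.

\begin{lemma}[Noise model]\label{lem:model}
Let $b>0$. The distribution function $F$ of
\[
Y:=Z-b\,a(U)
\]
restricts to a continuous increasing bijection from $[-b,1]$ onto $[0,1]$.
The only possible choice in \eqref{eq:family} is $q(v)=-F^{-1}(v)/b$, and $C_b$ is the copula of $(U,Y)$.
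\end{lemma}

Both coefficients can now be computed from the single random variable
\[
D:=|a(U)-a(U')| .
\]

\begin{lemma}[Two-copy formulas]\label{lem:pair}
Let $b>0$ and $m:=\min\{bD,1\}$. Then
\begin{equation}\label{eq:pair}
\xi(C_b)=\E\bigl[3m^2-2m^3\bigr],\qquad \nu(C_b)=\E\bigl[3D\,(2m-m^2)\bigr].
\end{equation}
\end{lemma}

Evaluating these two expectations gives the boundary curve.

\begin{theorem}[Values of $\xi$ and $\nu$ along the family]\label{thm:closed}
For every $b>0$, we have $\xi(C_b)=\Xi(b)$ and $\nu(C_b)=\NN(b)$.
Both $\Xi$ and $\NN$ are continuous, strictly increasing bijections from $[0,\infty]$ onto $[0,1]$.
\end{theorem}

With $C_0:=\Pi$ and $C_\infty:=M$, the first assertion extends to all $b\in[0,\infty]$.
For negative parameters, let $C^\sigma(u,v):=u-C(u,1-v)$ be the copula obtained from $C$ by reversing the second variable.
This involution replaces $h(t,v)$ by $1-h(t,1-v)$, so by \eqref{eq:forms} it preserves $\xi$ and changes the sign of $\nu$.
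Thus the copula
\begin{equation}\label{eq:reflection}
C_{-b}:=C_b^\sigma,\qquad b>0,
\end{equation}
attains the point $(\Xi(b),-\NN(b))$.

\section{\texorpdfstring{Bounding $\nu$ at fixed $\xi$}{Bounding nu at fixed xi}}
\label{sec:bound}

The number $\clamp(x)$ is the point of $[0,1]$ nearest to $x$.
This fact lets us compare $C_b$ directly with an arbitrary copula.

\begin{theorem}[Supporting lines]\label{thm:support}
For all $b>0$ and $C\in\CC$,
\begin{equation}\label{eq:support}
\xi(C)-\xi(C_b)\ \ge\ b\,\bigl(\nu(C)-\nu(C_b)\bigr)+6\iint(\partial_1C-h_b)^2 .
\end{equation}
The last integral vanishes only if $C=C_b$.
\end{theorem}

In particular, $C_b$ is the unique maximizer of $\nu$ among the copulas with $\xi=\Xi(b)$.
Without its last term, \eqref{eq:support} confines $\RR_{\xi,\nu}$ to a closed half-plane.
We will see that these half-planes and their mirror images cut exactly $\RR_{\xi,\nu}$ out of the strip $[0,1]\times\R$.
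Closedness and convexity therefore need no separate argument.

\section{Proofs}
\label{sec:proofs}

We prove the results of Sections~\ref{sec:family} and~\ref{sec:bound} in the order in which they were stated, and then deduce Theorem~\ref{thm:region}.

\subsection{Proofs for the noise model and Theorem~\ref{thm:closed}}

\begin{proof}[Proof of Lemma~\ref{lem:model}]
Since $P(Y\le y\mid U=t)=\clamp(y+b\,a(t))$, the function
\[
F(y)=\int_0^1\clamp\bigl(y+b\,a(t)\bigr)\de t
\]
is continuous.
The support of $Y$ is the image of $[0,1]^2$ under the continuous map $(t,z)\mapsto z-b\,a(t)$, namely $[-b,1]$.
So $F$ increases strictly from $0$ to $1$ on this interval.
The condition on $q(v)$ reads $F(-b\,q(v))=v$, which means $q(v)=-F^{-1}(v)/b$. Hence
\begin{equation}\label{eq:quantile}
h_b(t,v)=\clamp\bigl(F^{-1}(v)+b\,a(t)\bigr)=P\bigl(F(Y)\le v\mid U=t\bigr).
\end{equation}
Integrating over $t\in[0,u]$ shows that $C_b$ is the joint distribution function of the uniform variables $U$ and $F(Y)$.
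\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Regard $(t,v)$ as a uniformly distributed point of the unit square.
Then $F^{-1}(v)$ is independent of $t$ and has the law of $Z-b\,a(U')$.
By \eqref{eq:quantile}, the pair $(t,h_b(t,v))$ therefore has the law of $(U,H)$, where
\[
H:=\clamp(Z+b\Delta),\qquad \Delta:=a(U)-a(U').
\]
Condition on $U$ and $U'$.
If $\Delta\ge0$, the law of $H$ consists of an atom of mass $m$ at $1$ and Lebesgue measure on $(m,1)$.
If $\Delta<0$, the same is true of $1-H=\clamp(1-Z+b|\Delta|)$. Consequently,
\begin{align*}
\E\bigl[H(1-H)\mid U,U'\bigr]&=\int_m^1z(1-z)\de z=\frac{1-3m^2+2m^3}{6},\\
\E\bigl[H-\tfrac12\mid U,U'\bigr]&=\sgn(\Delta)\Bigl(\frac m2+\int_m^1\bigl(z-\tfrac12\bigr)\de z\Bigr)=\sgn(\Delta)\,\frac{2m-m^2}{2}.
\end{align*}
By \eqref{eq:forms}, the first line gives the formula for $\xi(C_b)$, and the second gives
\[
\nu(C_b)=6\,\E\bigl[a(U)\sgn(\Delta)(2m-m^2)\bigr]=-6\,\E\bigl[a(U')\sgn(\Delta)(2m-m^2)\bigr],
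\]
where the last step exchanges $U$ and $U'$.
The average of these two expressions is $\E[3D(2m-m^2)]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Write the larger of $1-U$ and $1-U'$ as $\sqrt T$ and the smaller as $S\sqrt T$.
This ordered pair has density $2$ on a triangle, and the map $(\tau,s)\mapsto(\sqrt\tau,s\sqrt\tau)$ from the unit square onto that triangle has Jacobian $\frac12$.
Hence $T$ and $S$ are independent and uniform, and
\[
D=T(1-S^2).
\]

\emph{Closed forms.}
Condition on $S=s$ and put $w:=1-s^2$, so that $D=wT$ and $m=\min\{bwT,1\}$.
Integration over $T$ turns the two integrands in \eqref{eq:pair} into
\[
\begin{aligned}
&b^2w^2-\tfrac12b^3w^3 &&\text{and}&& 2bw^2-\tfrac34b^2w^3 &&\quad\text{if } bw\le1,\\
&1-\frac1{2bw} &&\text{and}&& \frac{3w}2-\frac1{4b^2w} &&\quad\text{if } bw>1,
\end{aligned}
\]
where in the second case the integral is split at $T=1/(bw)$.
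That case occurs exactly for $s<\gamma$.
Moreover, $\int_0^\gamma w^{-1}\de s=\atanh\gamma=L$, because $\cosh^2(\atanh\gamma)=1/(1-\gamma^2)=\max\{b,1\}$.
With $J_k:=\int_\gamma^1w^k\de s$, integration over $s$ thus gives
\begin{equation}\label{eq:J}
\xi(C_b)=\gamma-\frac{L}{2b}+b^2J_2-\frac{b^3}2J_3,\qquad
\nu(C_b)=\frac{3\gamma-\gamma^3}2-\frac{L}{4b^2}+2bJ_2-\frac{3b^2}4J_3 .
\end{equation}
It remains to expand.
For every $b>0$ we have $\gamma(1-\gamma^2)^k=\gamma/b^k$, and in particular $3\gamma-\gamma^3=2\gamma+\gamma/b$.
Integrating $\frac{\mathrm d}{\mathrm ds}(sw^k)=(2k+1)w^k-2kw^{k-1}$ over $[\gamma,1]$ yields $(2k+1)J_k=2kJ_{k-1}-\gamma/b^k$ for $k\ge1$.
Starting from $J_0=1-\gamma$, we find
\[
15J_2=8-\gamma\Bigl(8+\frac4b+\frac3{b^2}\Bigr),\qquad
35J_3=16-\gamma\Bigl(16+\frac8b+\frac6{b^2}+\frac5{b^3}\Bigr).
\]
So \eqref{eq:J} becomes
\begin{align*}
210\,\xi(C_b)&=112b^2-48b^3-\tfrac{105L}{b}
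+\gamma\bigl[210-14(8b^2+4b+3)+3(16b^3+8b^2+6b+5)\bigr],\\
420\,\nu(C_b)&=448b-144b^2-\tfrac{105L}{b^2}
+\gamma\bigl[420+\tfrac{210}b-56\bigl(8b+4+\tfrac3b\bigr)+9\bigl(16b^2+8b+6+\tfrac5b\bigr)\bigr].
\end{align*}
The square brackets equal $183-38b-88b^2+48b^3$ and $\frac{87}b+250-376b+144b^2$, as required by \eqref{eq:Xi} and \eqref{eq:N}.

\emph{Monotonicity.}
We have $D>0$ almost surely and $\E[D]=\frac12\cdot\frac23=\frac13$.
Hence the expectations in \eqref{eq:pair} equal $\Xi(b)$ and $\NN(b)$ also at $b=0$, where $m=0$, and at $b=\infty$, where $m=1$.
By dominated convergence, they are continuous on $[0,\infty]$.
Increasing $b$ never decreases $m$, and it strictly increases $m$ on the event $\{D>0,\ bD<1\}$, which has positive probability.
As $3m^2-2m^3$ and $2m-m^2$ are strictly increasing in $m\in[0,1]$, both $\Xi$ and $\NN$ increase strictly from $0$ to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:support}}

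\begin{proof}[Proof of Theorem~\ref{thm:support}]
Let $h=\partial_1C$ and $p(t,v):=b\,(a(t)-q(v))$, so that $h_b=\clamp(p)$. Then
\[
(h-h_b)(h_b-p)\ge0 .
\]
Indeed, both factors are non-negative where $p<0$, both are non-positive where $p>1$, and the second vanishes elsewhere. Therefore
\[
h^2-h_b^2=2h_b(h-h_b)+(h-h_b)^2\ \ge\ 2b\,\bigl(a(t)-q(v)\bigr)(h-h_b)+(h-h_b)^2 .
\]
Multiply by $6$ and integrate over the unit square.
The term containing the bounded function $q$ drops out, since $\int_0^1(h-h_b)\de t=0$ for every $v$.
By \eqref{eq:xi} and \eqref{eq:forms}, what remains is \eqref{eq:support}.
If $h=h_b$ almost everywhere, then $C(\cdot,v)=C_b(\cdot,v)$ for almost every $v$ by \eqref{eq:h}, and $C=C_b$ by continuity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:region}}

\begin{proof}[Proof of Theorem~\ref{thm:region}]
Let $\RR$ be the right-hand side of \eqref{eq:region}, and let
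\[
\KK:=\bigl\{(x,y)\in[0,1]\times\R:\ x-\Xi(b)\ge b\,(|y|-\NN(b))\ \text{ for all } 0<b<\infty\bigr\}.
\]
As an intersection of closed half-planes, $\KK$ is closed and convex.
We show that $\RR_{\xi,\nu}\subseteq\KK\subseteq\RR\subseteq\RR_{\xi,\nu}$.
The first inclusion follows from $0\le\xi\le1$, Theorem~\ref{thm:closed}, and \eqref{eq:support} applied to $C$ and to $C^\sigma$.

\emph{The inclusion $\KK\subseteq\RR$.}
Let $(x,y)\in\KK$.
If $0<x<1$, choose $b$ with $\Xi(b)=x$ to obtain $|y|\le\NN(b)$.
For the endpoints, note that $|y|\le\NN(b)+x/b$ for all $0<b<\infty$.
If $x=0$, letting $b\to0$ gives $y=0$.
If $x=1$, letting $b\to\infty$ gives $|y|\le1$.

\emph{The inclusion $\RR\subseteq\RR_{\xi,\nu}$.}
For $r\in[0,1]$, let $f_r(t):=r-t$ for $t\le r$ and $f_r(t):=t$ for $t>r$.
Then $f_r(U)$ is uniform, and the copula $B_r$ of $(U,f_r(U))$ has $h(t,v)=\mathbf 1_{\{f_r(t)\le v\}}$.
By \eqref{eq:forms}, $\xi(B_r)=1$, and $\nu(B_r)=12\int_0^1a(t)(\frac12-f_r(t))\de t$ is continuous in $r$.
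Since $B_0=M$ and $B_1=W$, these copulas attain all of $\{1\}\times[-1,1]$.

Now let $(\Xi(b),y)\in\RR$. By reflection, we may assume $y\ge0$.
Choose $c\in[0,b]$ with $\NN(c)=y$ and $r$ with $\nu(B_r)=y$.
Along the copulas $(1-\lambda)C_c+\lambda B_r$, $\lambda\in[0,1]$, the affine functional $\nu$ is constantly $y$.
By \eqref{eq:xi}, $\xi$ is a polynomial in $\lambda$, with values $\Xi(c)$ at $\lambda=0$ and $1$ at $\lambda=1$.
Since $\Xi(c)\le\Xi(b)\le1$, one of these copulas attains $(\Xi(b),y)$.
This proves \eqref{eq:region}, and $\RR_{\xi,\nu}=\KK$ is closed and convex.

\emph{Boundary and uniqueness.}
By Theorem~\ref{thm:closed}, the region is the set between the graphs of $-\NN\circ\Xi^{-1}$ and $\NN\circ\Xi^{-1}$, and the latter function increases continuously from $0$ to $1$ on $[0,1]$.
Its boundary therefore consists of these two graphs and $\{1\}\times[-1,1]$.
For $0<b<\infty$, the copula $C_{\pm b}$ attains $(\Xi(b),\pm\NN(b))$.
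If $C$ attains $(\Xi(b),\NN(b))$, then the integral in \eqref{eq:support} vanishes, so $C=C_b$.
If $C$ attains $(\Xi(b),-\NN(b))$, the same argument gives $C^\sigma=C_b$, that is, $C=C_{-b}$.

\emph{Maximum of $\nu-\xi$.}
For $b=1$, Theorem~\ref{thm:support} gives
\[
\nu(C)-\xi(C)\le\NN(1)-\Xi(1)=\frac{76}{105}-\frac{32}{105}=\frac{44}{105},
\]
with equality if and only if $C=C_1$.
\end{proof}

\end{document}
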